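\documentclass[preprint,12pt]{elsarticle}
\usepackage[left=1in,top=1in,right=1in,bottom=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{frontmatter}

\title{On the square-root bottleneck for verifying the robust width property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By results of Cahill and Mixon and of Zhang, the robust width property is necessary and sufficient for uniformly stable and robust reconstruction by basis pursuit, the Lasso and the Dantzig selector. The known efficient tests, however, are only guaranteed to confirm it at about the square root of its true order. We prove that this loss is unavoidable, under the worst-case hypothesis that the exponent of finding $h$-cliques is unbounded in $h$. Consider the task of distinguishing a normalized $M\times N$ matrix that has robust width of order $K\asymp M/\log N$, with constant $0.99$, from one that has $t\sqrt K$ linearly dependent columns. This takes polynomial time for every fixed $t$. We show that it does not if $t$ tends to infinity, however slowly. We also show that the largest sparsity at which basis pursuit is exact cannot be approximated within a factor $M^{1-\delta}$ for any $\delta>0$.
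\end{abstract}

\begin{keyword}robust width property; compressed sensing; Lasso; Dantzig selector; restricted eigenvalue; hardness of approximation
\end{keyword}
\end{frontmatter}

\section{Introduction}
A recovery guarantee can be applied to a given sensing matrix only if its hypothesis can be checked. The right hypothesis is known. Cahill and Mixon \cite{CM} proved that uniformly stable and robust reconstruction by constrained norm minimization is equivalent to the robust width property. Zhang \cite{Z} proved the same for the Lasso and the Dantzig selector. Zhang also observed that, for the $\ell_1$ norm, the property is a lower bound on the $\ell_1$-constrained minimal singular value, which Tang and Nehorai \cite{TN} had proposed as a measure of quality that is amenable to computation. This raises the question of how much of the robust width of a matrix can be verified efficiently.

If an $M\times N$ matrix has robust width of order $K$, then the linear programs of Juditsky and Nemirovski \cite{JN} certify recovery at sparsity proportional to $\sqrt K$; see \cite{AE,TN} for semidefinite tests. Since $K$ can be of order $M/\log N$, most of the range is lost. This loss is called the square-root bottleneck.

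The available worst-case lower bounds do not explain it. Exact evaluation of the usual recovery constants is NP-hard \cite{BDMS,DF,TP}. Approximating the restricted isometry parameters is hard within some constant factor \cite{W}, and within every constant factor under the small-set expansion hypothesis \cite{NW}. The closest result is due to Bhattiprolu \cite{B}: the largest $\ell_2/\ell_1$ ratio on a subspace cannot be approximated within an almost polynomial factor, unless NP has randomized quasi-polynomial algorithms. As far as we know, evidence for the square root itself has come only from conjectures on planted random problems and from restricted classes of algorithms \cite{DKWB,KZ,WBP}.

In this paper we derive the square root from the worst-case hardness of the clique problem, with no logarithmic loss. Theorem \ref{thm1} shows that robust width of order $K$ can be efficiently distinguished from a linear dependence among $k$ columns when $k=O(\sqrt K)$, and cannot when $k/\sqrt K\to\infty$. The good matrices in the lower bound have the same Lasso and Dantzig guarantees as Gaussian matrices of the same size, up to constants. For the bad ones, no decoder recovers all $k$-sparse vectors. The conclusion therefore applies to every efficiently verifiable sufficient condition for recovery. Theorem \ref{thm2} shows that if we only assume exact recovery at sparsity $K$, then no fixed power of $K$ can be verified.

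Several ingredients of the proof are borrowed. Writing consistency of local views as linear equations on signed weights is the super-assignment method of \cite{DKRS}; see also \cite{HS}. Linear encodings of cliques are used in \cite{L}. Lemma \ref{tangent} is a version of the tangency bounds of \cite{ESZ,Zahl}, and a similar argument yields the expanders of \cite{KT}. The proof of Lemma \ref{weights} adapts the sorting argument of \cite{BGIKS}. The new part is the construction in Lemma \ref{key} and its analysis.

We work over the reals. A vector is $k$-sparse if it has at most $k$ nonzero entries, $x_I$ is the restriction of $x$ to an index set $I$, and $\sigma_k(x)$ is the $\ell_1$ distance from $x$ to the $k$-sparse vectors. For a prime $q$, $\F_q[X]_{<D}$ is the space of polynomials of degree less than $D$ over the field with $q$ elements. Graphs are simple. Algorithms receive rational input and may be randomized, with error probability at most $1/3$.

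\section{Robust width}
We need the following two notions only for the $\ell_1$ norm.

\begin{definition}(\cite{CM,TN})
A matrix $\Phi\in\R^{M\times N}$ has the $(\rho,\alpha)$-robust width property if $\|\Phi x\|_2\geq\alpha\|x\|_2$ whenever $\|x\|_2>\rho\|x\|_1$. Its $\ell_1$-constrained minimal singular value of order $K$ is
$$r_K(\Phi)=\min\left\{\|\Phi x\|_2:\ \|x\|_2=1,\ \|x\|_1\leq\sqrt K\right\}.$$
\end{definition}

If $r_K(\Phi)\geq\alpha$, then $\Phi$ has the $(K^{-1/2},\alpha)$-robust width property. Conversely, the $(\rho,\alpha)$-robust width property gives $r_K(\Phi)\geq\alpha$ for all $K<\rho^{-2}$.

Suppose that $r_K(\Phi)\geq\alpha$ and that we observe $\Phi x^\natural+\omega$ with $\|\Phi^T\omega\|_\infty\leq\lambda/2$. Theorems 1 and 2 of \cite{Z}, applied with $\rho=1/(8\sqrt k)$, show that every Lasso or Dantzig solution $x^*$ with parameter $\lambda$ satisfies
\begin{equation}\label{guarantee}
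\|x^*-x^\natural\|_2\leq\frac{\sigma_k(x^\natural)}{\sqrt k}+\frac{16\sqrt k}{\alpha^2}\,\lambda\qquad\text{for all }1\leq k\leq K/64 .
\end{equation}
We ask only that an algorithm distinguish this situation from one where sparse signals are not even identifiable.

\begin{definition}
Let $\epsilon\in(0,1)$ and let $t\geq1$ be an integer. An input of the problem $V(\epsilon,t)$ is an $M\times N$ matrix $\Phi$ whose columns have Euclidean norm at most one, together with an integer $K$ such that $t^2\leq K\leq N$. One of the following is promised, and the task is to decide which:

(a) $r_K(\Phi)\geq1-\epsilon$.

(b) $\ker\Phi$ contains a nonzero vector with at most $t\sqrt K$ nonzero entries.
\end{definition}

The problem $h$-Clique asks whether a graph on $n$ vertices has $h$ pairwise adjacent vertices.

\begin{definition}
The clique hypothesis states that there is no constant $c$ such that, for every fixed $h$, the problem $h$-Clique can be solved in time $O(n^c)$.
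\end{definition}

This is a form of the assumption $\mathrm{FPT}\neq\mathrm{W}[1]$ for randomized algorithms. It follows from the randomized exponential time hypothesis, under which the exponent of $h$-Clique grows linearly in $h$; see \cite[Chapter 14]{Cygan}.

\section{Main results}
We begin with three auxiliary lemmas. Fix an integer $s\geq3$ and put
$$p=\frac{s-1}{s-2}\in(1,2],\qquad\text{so that}\qquad 1-\frac1p=\frac1{s-1}>\frac1s .$$
Theorem \ref{thm1} uses only $s=3$, $p=2$. For $f\in\F_q[X]$ and $y\in\F_q$, define the jet
$$J_yf=\big(f(y),f'(y),\dots,f^{(s-1)}(y)\big).$$

\begin{lemma}\label{tangent}
Let $q$ be prime and $2\leq D\leq q$. For every $A\subseteq\F_q[X]_{<D}$,
$$\ell(A):=\sum_{y\in\F_q}\big(|A|-|J_yA|\big)\leq2(s+1)D^2|A|^{1+1/s}.$$
\end{lemma}
\begin{proof}
Let $A\neq\emptyset$ and $R=\lceil((s+1)!\,D|A|)^{1/s}\rceil$. Then $R\leq2(s+1)D|A|^{1/s}$, so it suffices to show $\ell(A)\leq RD|A|$. This is trivial if $R\geq q$.

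Suppose that $R<q$ and that the bound fails. Take a minimal subset $A'\subseteq A$ with $\ell(A')>RD|A'|$; it is nonempty. For $f\in A'$, the difference $\ell(A')-\ell(A'\setminus\{f\})$ counts the points $y$ at which $f$ shares its jet with another member of $A'$. By minimality there are more than $RD$ such points.

For a polynomial $Q(X,Y_0,\dots,Y_{s-1})$ of total degree at most $R$, put $Q[f]=Q(X,f,f',\dots,f^{(s-1)})$. This is a polynomial in $X$ of degree less than $RD$. The space of such $Q$ has dimension
$$\binom{R+s+1}{s+1}>\frac{R^{s+1}}{(s+1)!}\geq RD|A|.$$
Hence some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in A'$. Choose one of least total degree. It must involve some $Y_j$, and we take the largest such $j$. Since $R<q$, the derivative $Q_j=\partial Q/\partial Y_j$ is nonzero.

Let $f\neq g$ in $A'$ satisfy $J_yf=J_yg$, and let $m$ be the order of vanishing of $g-f$ at $y$. Since $m<q$, we have $m\geq s$, and $(g-f)^{(i)}$ vanishes to order exactly $m-i$ for each $i<s$. Expanding $Q$ gives
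$$0=Q[g]-Q[f]\equiv Q_j[f]\cdot(g-f)^{(j)}\pmod{(X-y)^{m-j+1}}.$$
Indeed, the other linear terms vanish to order at least $m-j+1$, and the nonlinear terms to order at least $2(m-j)\geq m-j+1$. Thus $Q_j[f](y)=0$. It follows that for every $f\in A'$ the polynomial $Q_j[f]$ has more than $RD$ roots, and so is zero. This contradicts the choice of $Q$.
\end{proof}

The next lemma passes from sets to vectors. Given $x\in\R^\Sigma$ and $F\subseteq\Sigma$, write
$$\mu(F)=\max_{a\in F}|x_a|,\qquad\nu(F)=\sum_{a\in F}|x_a|-\mu(F),$$
with both quantities zero when $F$ is empty.

\begin{lemma}\label{weights}
Let $(\pi_y)_{y\in Y}$ be a finite family of maps on a finite set $\Sigma$. Suppose that $\Lambda\geq1$ and
\begin{equation}\label{loss}
\sum_{y\in Y}\big(|A|-|\pi_yA|\big)\leq\Lambda|A|^{1+1/s}\qquad\text{for all }A\subseteq\Sigma .
\end{equation}
Then, with $C_s$ depending only on $s$, every $x\in\R^\Sigma$ satisfies
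\begin{align}
\sum_{y,F}\mu(F)^{p-1}\nu(F)&\leq C_s\Lambda\|x\|_p^{p-1}\|x\|_1,\label{self}\\
\Big(\sum_{y,F}\nu(F)^p\Big)^{1/p}&\leq C_s\Lambda\|x\|_1,\label{cross}
\end{align}
where the sums run over $y\in Y$ and the nonempty fibers $F$ of $\pi_y$.
\end{lemma}
\begin{proof}
Order $\Sigma$ so that $|x_a|$ is nonincreasing, and call the first element of a fiber its leader. Then $\nu(F)$ is the sum of $|x_a|$ over the other elements of $F$. Given $m\geq1$, cut $\Sigma$ into consecutive pieces $A_0,A_1,\dots$ of size $m$, the last possibly smaller. Let $\mathcal F$ be either the set of all pairs $(y,F)$ with $F\cap A_0\neq\emptyset$, or any set of at most $m$ pairs $(y,F)$. We claim that
\begin{equation}\label{partial}
\sum_{(y,F)\in\mathcal F}\nu(F)\leq5\Lambda m^{1/s}\|x\|_1 .
\end{equation}

For $\theta>0$, the set $I_\theta=\{a\in A_0:|x_a|>\theta\}$ is an initial segment of $\Sigma$. So exactly $|I_\theta|-|\pi_yI_\theta|$ of its elements are not leaders for $\pi_y$. The sum of these numbers over $y$ is at most $\Lambda m^{1/s}|I_\theta|$. Integrating in $\theta$ shows that the elements of $A_0$ contribute at most $\Lambda m^{1/s}\|x\|_1$ to \eqref{partial}.

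For $j\geq1$, consider $\sum_{(y,F)\in\mathcal F}|F\cap A_j|$. For the first kind of $\mathcal F$ this is at most $\Lambda(2m)^{1+1/s}$, by \eqref{loss} for $A_0\cup A_j$. For the second kind it is at most $m+\Lambda m^{1+1/s}$, by \eqref{loss} for $A_j$. Both bounds are at most $4\Lambda m^{1+1/s}$. Every $a\in A_j$ has $|x_a|\leq\|x_{A_{j-1}}\|_1/m$, and summing over $j$ proves \eqref{partial}.

If the leader of $F$ has position in $[2^i,2^{i+1})$, then $\mu(F)\leq2^{-i/p}\|x\|_p$. Using the first kind of $\mathcal F$ with $m=2^{i+1}$, we bound the left side of \eqref{self} by
$$5\Lambda\|x\|_p^{p-1}\|x\|_1\sum_{i\geq0}2^{-i(1-1/p)}2^{(i+1)/s},$$
and the series converges. Using the second kind, we see that the $m$-th largest of the numbers $\nu(F)$ is at most $5\Lambda m^{1/s-1}\|x\|_1$. Since $p(1-1/s)>1$, this gives \eqref{cross}.
\end{proof}

\begin{lemma}\label{rows}
There is an absolute constant $C_0\geq1$ with the following property. Let $\Psi$ have $N\geq2$ columns, each of Euclidean norm at most $2$, and let $S$ be a matrix of independent uniform signs with $M$ rows. With probability at least $0.99$,
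$$\left|M^{-1/2}\|S\Psi x\|_2-\|\Psi x\|_2\right|\leq C_0\sqrt{\frac{\log N}{M}}\,\|x\|_1\qquad\text{for all }x\in\R^N .$$
\end{lemma}
\begin{proof}
The matrix deviation inequality \cite{LMPV} states that, for every bounded set $T$,
$$\mathbb E\sup_{v\in T}\left|\|Sv\|_2-\sqrt M\|v\|_2\right|\leq C\,\mathbb E\sup_{v\in T}|\langle g,v\rangle|,$$
where $g$ is standard Gaussian and $C$ is absolute. For $T=\{\Psi x:\|x\|_1\leq1\}$, the right side is at most $2C\sqrt{2\log(2N)}$. Apply Markov's inequality.
\end{proof}

We come to the central construction. A clique will be described by $O(q)$ local views. Each view contains one edge of the clique in full and a short fingerprint of every other vertex, and the matrix compares the views in pairs. Lemma \ref{tangent} limits the cancellation between different false descriptions.

\begin{lemma}\label{key}
There is an integer $c$, depending only on $s$, such that the following holds for every fixed $h>s$. Put $L=\binom h2$, $w=\binom{h+2}3$ and $B=h^c$. Let $G$ be a graph on $n$ vertices with at least one edge, where $n$ is sufficiently large. Let $q$ be the least prime with $q^w\geq n$, and put $\Delta=(L-1)q$. In deterministic time $O(n^c)$ one can construct a matrix $\Phi_0$ with entries in $\{0,\pm1\}$ such that:

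(i) Its number $N_0$ of columns satisfies $q^{h-1}\leq N_0\leq Lq^{(6s+2)w+1}$, and every column has exactly $\Delta$ nonzero entries.

(ii) If $G$ has an $h$-clique, then $\ker\Phi_0$ contains a vector with exactly $Lq$ nonzero entries.

(iii) If $G$ has no $h$-clique, then
\begin{equation}\label{main}
\|z\|_p\leq B\left(\Delta^{-1/p}\|\Phi_0z\|_p+\frac{\|z\|_1}{q}\right)\qquad\text{for all }z\in\R^{N_0}.
\end{equation}
\end{lemma}

\begin{proof}
The proof has four steps. We write $\lesssim$ for an inequality up to a factor bounded by a power of $h$ whose exponent depends only on $s$. Since $n$ is large, $q\geq h^4$.

\textbf{Step 1:} Construct the matrix. Let $P=\F_q[X]_{<h}$, and let $W\subseteq P\otimes P\otimes P$ be the space of tensors invariant under permutations of the three factors. Its dimension is $w$, so we may identify the vertices of $G$ with distinct elements of $W$. Put $U=W^h$.

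A \emph{block} is a pair $b=(e,y)$, where $y\in\F_q$ and $e$ is a two-element subset of $\{1,\dots,h\}$, called the \emph{type} of $b$. There are $Lq$ blocks. Whenever several blocks appear together below, their types are distinct. For $1\leq l\leq h$ define a linear map on $P$ by
$$T_{b,l}=\id\quad\text{if }l\in e,\qquad T_{b,l}=J_y\quad\text{if }l\notin e.$$
Define subspaces of $U$ by
\begin{align*}
Z_b&=\{u:(T_{b,l}\otimes\id\otimes\id)u_l=0\text{ for all }l\},\\
Z_{bb'}&=\{u:(T_{b,l}\otimes T_{b',l}\otimes\id)u_l=0\text{ for all }l\},\\
Z_{bb'b''}&=\{u:(T_{b,l}\otimes T_{b',l}\otimes T_{b'',l})u_l=0\text{ for all }l\}.
\end{align*}
Because each $u_l$ is symmetric, these spaces do not depend on the order of their indices. Moreover $Z_b\subseteq Z_{bb'}\subseteq Z_{bb'b''}$. We write $\pi_{bb'}$ and $\pi_{bb'b''}$ for reduction modulo $Z_{bb'}$ and $Z_{bb'b''}$. The coset $u+Z_b$ determines $u_l$ when $l$ lies in the type of $b$. Likewise, $u+Z_{bb'}$ determines $u_l$ when $l$ lies in the types of both $b$ and $b'$.

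A \emph{label} of $b=(\{i,j\},y)$ is a coset $u+Z_b$ for which $u_i$ and $u_j$ are adjacent vertices of $G$. The columns of $\Phi_0$ are indexed by the pairs $(b,a)$, where $a$ is a label of $b$. We write $z_b=(z_{b,a})_a$. For every unordered pair $\{b,b'\}$, oriented arbitrarily, and every coset $\beta$ of $Z_{bb'}$, there is one row:
\begin{equation}\label{row}
(\Phi_0z)_{\{b,b'\},\beta}=\sum_{a:\,\pi_{bb'}a=\beta}z_{b,a}-\sum_{a':\,\pi_{bb'}a'=\beta}z_{b',a'} .
\end{equation}

The column $(b,a)$ has one nonzero entry for each of the $\Delta$ blocks of another type. Since $h^3\leq6w$, we have
$$|U/Z_b|\leq q^{2w+sh^3}\leq q^{(6s+2)w}.$$
Each block has at least $q^{h-2}$ labels, because $J_y\otimes\id\otimes\id$ does not annihilate $1\otimes1\otimes1$. This proves (i). Bertrand's postulate gives $q^w=O(n)$, so all the quotients and the matrix can be listed in time $O(n^c)$ with $c$ independent of $h$.

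If $u=(u_1,\dots,u_h)$ lists a clique, then the indicator vector of the pairs $(b,u+Z_b)$ makes every expression \eqref{row} vanish. This proves (ii).

\textbf{Step 2:} Bound the collisions. Put $\Lambda_0=2(s+1)h^8$. Fix a block $b$ and another type $e'$. Represent $u+Z_b$ by the tensors $(T_{b,l}\otimes\id\otimes\id)u_l$, and expand their first and third factors in fixed bases. This gives a list $f_0,f_1,\dots$ of at most $h^3$ members of $P$. The polynomial $f=\sum_iX^{hi}f_i$ has degree less than $h^4$ and determines the coset.

For $b'=(e',y')$, the map $J_{y'}$ factors through every $T_{b',l}$. Hence $u+Z_{bb'}$ determines every $J_{y'}f_i$, and by the Leibniz rule it determines $J_{y'}f$. Lemma \ref{tangent} therefore gives
$$\sum_{y'}\big(|A|-|\pi_{bb'}A|\big)\leq\Lambda_0|A|^{1+1/s}\qquad\text{for all }A\subseteq U/Z_b .$$
The same argument in the third factor applies to subsets of $U/Z_{bb'}$, with $b''=(e'',y'')$ and $y''$ varying. Applying it to $\pi_{bb'}A$ and adding the two losses, we get
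$$\sum_{y',y''}\big(|A|-|\pi_{bb'b''}A|\big)\leq2q\Lambda_0|A|^{1+1/s}.$$
Now sum over the types. On the labels of a fixed block $b$, the family $(\pi_{bb'})_{b'}$ satisfies \eqref{loss} with $\Lambda\lesssim1$, and the family $(\pi_{bb'b''})_{\{b',b''\}}$ satisfies it with $\Lambda\lesssim q$.

\textbf{Step 3:} Use the absence of a clique. From now on $G$ has no $h$-clique. A \emph{frame} consists of one block of each type. Fix a frame and an arbitrary set $H_b$ of labels for each of its blocks. With all blocks ranging over the frame, put
$$\mathcal D=\sum_{\{b,b'\}}\big|\pi_{bb'}H_b\,\triangle\,\pi_{bb'}H_{b'}\big|+\sum_{b,\{b',b''\}}\big(|H_b|-|\pi_{bb'b''}H_b|\big),$$
where $\triangle$ is symmetric difference. We claim that
\begin{equation}\label{frame}
|H_o|\leq2\mathcal D\qquad\text{for every block $o$ of the frame.}
\end{equation}

Call $a\in H_b$ \emph{crowded} if, for some $b',b''$, another member of $H_b$ has the same image under $\pi_{bb'b''}$. Call it \emph{unmatched} if $\pi_{bb'}a\notin\pi_{bb'}H_{b'}$ for some $b'$. Call it \emph{good} if it is neither. The total number of crowded labels is at most twice the second sum in $\mathcal D$. A frame has at least three blocks, so a label that is not crowded is the only member of $H_b$ in its fiber of $\pi_{bb'}$, for every $b'$. Hence the number of unmatched labels that are not crowded is at most the first sum. Altogether, at most $2\mathcal D$ labels in the frame are not good.

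For each good $a\in H_o$ and each $b\neq o$, choose $a_b\in H_b$ with $\pi_{ob}a_b=\pi_{ob}a$, and put $a_o=a$. Each map $a\mapsto a_b$ is injective, since good labels of $o$ have distinct images under $\pi_{ob}$. So if $|H_o|>2\mathcal D$, there is a good $a$ for which all the $a_b$ are good.

Fix this $a$, and let $b,b'\neq o$. Since $a_b$ is good, some $a'\in H_{b'}$ satisfies $\pi_{bb'}a'=\pi_{bb'}a_b$. Modulo $Z_{obb'}$ we then have
$$a'\equiv a_b\equiv a\equiv a_{b'} .$$
As $a_{b'}$ is not crowded, $a'=a_{b'}$. Thus $\pi_{bb'}a_b=\pi_{bb'}a_{b'}$ for all pairs of blocks in the frame. Consequently all blocks whose type contains $l$ specify the same vertex $u_l$. The label of type $\{i,j\}$ shows that $u_i$ and $u_j$ are adjacent. We have found an $h$-clique, and this contradiction proves \eqref{frame}.

\textbf{Step 4:} Derive \eqref{main}. Fix $z\neq0$. For an ordered pair $(b,b')$ and a coset $\beta$ of $Z_{bb'}$, let $\mu_{bb'}(\beta)$ and $\nu_{bb'}(\beta)$ be the values of $\mu$ and $\nu$ for the vector $z_b$ on the set $\{a:\pi_{bb'}a=\beta\}$. Define $\mu_{bb'b''}$ and $\nu_{bb'b''}$ in the same way, again for $z_b$. With blocks now ranging over all possibilities, put
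$$E_2=\sum_{\{b,b'\}}\sum_\beta\big|\mu_{bb'}(\beta)^p-\mu_{b'b}(\beta)^p\big|,\qquad
E_3=\sum_{b,\{b',b''\}}\Big(\|z_b\|_p^p-\sum_\beta\mu_{bb'b''}(\beta)^p\Big).$$
Apply \eqref{frame} to $H_b=\{a:|z_{b,a}|^p>\theta\}$, noting that $\pi_{bb'}H_b=\{\beta:\mu_{bb'}(\beta)^p>\theta\}$, and similarly for triples. Integrate over $\theta>0$, sum over the $L$ choices of $o$, and average over all frames. A given block, pair or triple lies in a uniformly random frame with probability $q^{-1}$, $q^{-2}$ or $q^{-3}$, respectively. Therefore
\begin{equation}\label{average}
q^{-1}\|z\|_p^p\leq2L\big(q^{-2}E_2+q^{-3}E_3\big).
\end{equation}

Each summand of $E_3$ is at most $\sum_\beta\mu_{bb'b''}(\beta)^{p-1}\nu_{bb'b''}(\beta)$. By Step 2 and \eqref{self},
\begin{equation}\label{E3}
E_3\lesssim q\sum_b\|z_b\|_p^{p-1}\|z_b\|_1\leq q\|z\|_p^{p-1}\|z\|_1 .
\end{equation}

To bound $E_2$, let $v_{bb'}(\beta)$ be the absolute value of \eqref{row}. The absolute value of the first sum in \eqref{row} differs from $\mu_{bb'}(\beta)$ by at most $\nu_{bb'}(\beta)$, and likewise for the second sum. Omitting the argument $\beta$, we obtain
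$$|\mu_{bb'}-\mu_{b'b}|\leq v_{bb'}+\nu_{bb'}+\nu_{b'b}.$$
Since $|\xi^p-\zeta^p|\leq p(\xi^{p-1}+\zeta^{p-1})|\xi-\zeta|$ for $\xi,\zeta\geq0$, it follows that
$$E_2\leq p\sum_{(b,b')}\sum_\beta\mu_{bb'}^{p-1}\big(v_{bb'}+\nu_{bb'}+\nu_{b'b}\big),$$
where the pairs are now ordered. We estimate the three terms in turn, using $\sum_\beta\mu_{bb'}^p\leq\|z_b\|_p^p$. For the first, H\"older's inequality gives
$$\sum_{(b,b'),\beta}\mu_{bb'}^{p-1}v_{bb'}\leq\big(\Delta\|z\|_p^p\big)^{1-1/p}\big(2\|\Phi_0z\|_p^p\big)^{1/p}.$$
For the second, fix $b$ and use Step 2 and \eqref{self}:
$$\sum_{b',\beta}\mu_{bb'}^{p-1}\nu_{bb'}\lesssim\|z_b\|_p^{p-1}\|z_b\|_1\leq\|z\|_p^{p-1}\|z_b\|_1 .$$
For the third, fix $b'$ and use H\"older's inequality, Step 2 and \eqref{cross}:
$$\sum_{b,\beta}\mu_{bb'}^{p-1}\nu_{b'b}\leq\Big(\sum_b\|z_b\|_p^p\Big)^{1-1/p}\Big(\sum_{b,\beta}\nu_{b'b}^p\Big)^{1/p}\lesssim\|z\|_p^{p-1}\|z_{b'}\|_1 .$$
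Summing the last two bounds over the fixed block yields
\begin{equation}\label{E2}
E_2\lesssim\|z\|_p^{p-1}\big(\Delta^{1-1/p}\|\Phi_0z\|_p+\|z\|_1\big).
\end{equation}
Insert \eqref{E3} and \eqref{E2} in \eqref{average}, divide by $q^{-1}\|z\|_p^{p-1}$, and use $\Delta\leq Lq$. This gives \eqref{main} once $c$ is large enough.
\end{proof}

We can now locate the threshold for verifying robust width. Part (i) below is the known enumeration method (compare \cite{CMX,JN,KZ}), included to show that part (ii) is sharp.

\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that the following hold for all $\epsilon\in(0,1)$ and all integers $t\geq1$.

(i) The problem $V(\epsilon,t)$ can be decided by solving at most $(2N)^{t^2}$ linear programs of polynomial size.

(ii) Let $h\geq4$ satisfy $h^C\leq\epsilon^2t$, and let $\gamma\geq1$. If $V(\epsilon,t)$ can be decided in time $O(\ell^\gamma)$ on inputs of length $\ell$, then $h$-Clique can be solved in time $O(n^{C\gamma})$. It suffices that the algorithm be correct on inputs with $K$ sufficiently large and
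\begin{equation}\label{shape}
K\leq M\leq C\epsilon^{-2}K\log N,\qquad M<N\leq M^{Ch^3}.
\end{equation}

In particular, under the clique hypothesis there is no polynomial-time algorithm if $t$ is replaced by any function of $K$ that tends to infinity. Under the randomized exponential time hypothesis, for fixed $\epsilon$ and large $t$, the best exponent for $V(\epsilon,t)$ lies between $t^{\Omega(1)}$ and $O(t^2)$.
\end{theorem}

\begin{proof}
The proof of (i). For $1\leq j\leq N$ let
$$g_j(\Phi)=\max\{\|z_I\|_1:\ \Phi z=0,\ \|z\|_1\leq1,\ |I|=j\}.$$
This is computed by one linear program for each choice of $I$ and of signs on $I$. Take $j=t^2$. In case (a), every nonzero $z\in\ker\Phi$ has $\|z\|_2<\|z\|_1/\sqrt K$, so $g_j(\Phi)<t/\sqrt K$. In case (b), the $j$ largest entries of the sparse kernel vector carry at least the fraction $j/(t\sqrt K)$ of its $\ell_1$ norm, so $g_j(\Phi)\geq t/\sqrt K$.

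The proof of (ii). We may assume that $G$ is large and has an edge. Apply Lemma \ref{key} with $s=3$ and $p=2$, and set
$$\eta=1/\lceil4/\epsilon\rceil,\qquad D=(B/\eta)^2,\qquad N=N_0D,\qquad K=q^2 .$$

\textbf{Step 1:} Bring the constant close to one. For $x=(x_{ij})\in\R^{N_0\times D}$, put $\bar x_i=\sum_jx_{ij}$ and $x^\perp_{ij}=x_{ij}-\bar x_i/D$. Then
$$\|x\|_2^2=\|x^\perp\|_2^2+\|\bar x\|_2^2/D,\qquad\|\bar x\|_1\leq\|x\|_1 .$$
Define a rational matrix $\Psi$ by
$$\Psi x=\left(x^\perp,\ \frac{\eta}{\lfloor\sqrt\Delta\rfloor}\,\Phi_0\bar x\right).$$
Its columns have norm at most $\sqrt{1+4\eta^2}\leq1+\eta$.

If $G$ has an $h$-clique, take $z$ from Lemma \ref{key}(ii) and put $x_{ij}=z_i$. This vector lies in $\ker\Psi$ and has $DL\sqrt K$ nonzero entries. For $C$ large enough, $DL\leq25\epsilon^{-2}B^2L\leq\epsilon^{-2}h^C\leq t$.

If $G$ has no $h$-clique, then \eqref{main} gives
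$$\frac{\|\bar x\|_2}{\sqrt D}\leq\frac{\eta}{\sqrt\Delta}\|\Phi_0\bar x\|_2+\frac\eta q\|x\|_1 .$$
By the triangle inequality in $\R^2$, it follows that
\begin{equation}\label{normalized}
\|x\|_2\leq\|\Psi x\|_2+\frac{\eta}{\sqrt K}\|x\|_1\qquad\text{for all }x.
\end{equation}

\textbf{Step 2:} Reduce the number of rows. Let $M$ be a power of $4$ between $C_0^2\eta^{-2}K\log N$ and eight times that number. Draw $S$ as in Lemma \ref{rows} and put
$$\Phi=\frac{S\Psi}{(1+2\eta)\sqrt M}.$$
With probability at least $0.99$, the error in Lemma \ref{rows} is at most $\eta\|x\|_1/\sqrt K$ for all $x$. On this event the columns of $\Phi$ have norm at most one. If $G$ has an $h$-clique, then (b) holds, because $\ker\Psi\subseteq\ker\Phi$. If it has none, then \eqref{normalized} gives
$$r_K(\Phi)\geq\frac{1-2\eta}{1+2\eta}\geq1-\epsilon,$$
so (a) holds.

\textbf{Step 3:} Check the sizes. With $h$, $\epsilon$ and $t$ fixed, $q\to\infty$ as $n\to\infty$. Lemma \ref{key}(i) gives $q^3\leq N\leq q^{20w+2}$ for large $n$, while $M=O(q^2\log q)$. Hence $t^2\leq K\leq N$ and \eqref{shape} hold. The rational matrix $\Phi$ is produced in time $O(n^C)$, where only the implied constant depends on $h$ and $\epsilon$. Run the assumed algorithm on $(\Phi,K)$, stopping it at its time bound. This decides $h$-Clique in time $O(n^{C\gamma})$ with success probability at least $0.66$, and a majority vote over a few repetitions raises this above $2/3$.

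Finally, suppose that $t=t(K)\to\infty$. For every fixed $h$, the matrices above are valid inputs once $n$ is large. One polynomial-time algorithm would therefore solve $h$-Clique with the same exponent for all $h$, contrary to the clique hypothesis. The last assertion of the theorem follows from (i), and from (ii) with $h=\lfloor(\epsilon^2t)^{1/C}\rfloor$.
\end{proof}

\begin{corollary}\label{cor}
Assume the clique hypothesis.

(i) Let $k(\Phi)$ be any integer computable in polynomial time such that $\Phi$ is always injective on the $k(\Phi)$-sparse vectors. For each $\epsilon\in(0,1)$ there are a constant $t$ and matrices $\Phi$, with columns of norm at most one and $K$ arbitrarily large, such that
$$M\leq C\epsilon^{-2}K\log N,\qquad r_K(\Phi)\geq1-\epsilon,\qquad k(\Phi)<t\sqrt K .$$

(ii) For $M<N$, the width $\rho(\Phi)=\max\{\|z\|_2/\|z\|_1:0\neq z\in\ker\Phi\}$ can be approximated in polynomial time within a factor $(M+1)^{1/4}$, but not within $M^{1/4-\delta}$ for any $\delta>0$.
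\end{corollary}
\begin{proof}
In case (b) we always have $k(\Phi)<t\sqrt K$. If (i) failed, the test $k(\Phi)\geq t\sqrt K$ would meet the requirement of Theorem \ref{thm1}(ii) for every $t$, with an exponent independent of $t$. This contradicts the clique hypothesis.

For (ii), write $\rho=\rho(\Phi)$. The inequalities $\|z\|_\infty^2\leq\|z\|_2^2\leq\|z\|_\infty\|z\|_1$ give $\rho\leq\sqrt{g_1(\Phi)}\leq\sqrt\rho$. Any $M+1$ columns are dependent, so $\rho\geq(M+1)^{-1/2}$ and $\sqrt\rho\leq(M+1)^{1/4}\rho$. This gives the algorithm. For the lower bound, $\rho\leq K^{-1/2}$ in case (a), while $\rho\geq t^{-1/2}K^{-1/4}$ in case (b). Under \eqref{shape}, the ratio of these bounds exceeds $M^{1/4-\delta}$ for large $K$, so Theorem \ref{thm1}(ii) applies again.
\end{proof}

\begin{remark}
On the matrices of Corollary \ref{cor}(i), the Lasso and the Dantzig selector satisfy \eqref{guarantee} up to sparsity proportional to $M/\log N$. Yet the given test cannot certify even identifiability beyond $O(\sqrt K)$. These matrices also satisfy the restricted eigenvalue condition $\mathrm{RE}(k,c_0)$ of \cite{BRT}, with constant at least $1-\epsilon$, whenever $(1+c_0)^2k\leq K$. The same limitation therefore holds for that condition.
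\end{remark}

\begin{remark}
The result is a worst-case one. It does not concern the certification of a typical Gaussian matrix, and it does not rule out explicit constructions. Our matrices are not claimed to satisfy the upper restricted isometry bound, which robust width does not require. Also, $N$ is polynomial in $M$ with a degree that grows with the running time to be excluded. Our hypothesis is of a different kind from that of \cite{B}, and we do not prove NP-hardness.
\end{remark}

The algorithm of Theorem \ref{thm1}(i) relies on the Euclidean estimate that robust width provides. Using longer jets, we show that the null space property alone allows no comparable verification.

\begin{theorem}\label{thm2}
Assume the clique hypothesis and let $\delta\in(0,1/2)$. No polynomial-time algorithm distinguishes between the following two cases for an $M\times N$ integer matrix $\Phi$ with $M^\delta\leq M/\log^2N$:

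(a) $\|z_I\|_1\leq\delta\|z\|_1$ for all $z\in\ker\Phi$ and all $|I|\leq M/\log^2N$.

(b) $\ker\Phi$ contains a nonzero vector with at most $M^\delta$ nonzero entries.

In particular, the largest $k$ for which basis pursuit recovers every $k$-sparse vector cannot be approximated in polynomial time within a factor $M^{1-\delta}$, for any $\delta>0$.
\end{theorem}

\begin{proof}
Fix $s\geq3$ with $(s-1)\delta>1$. For any $h>s$, take $\Phi_0$ from Lemma \ref{key}. Put $N=N_0$, $M=q^{s-1}$ and $\Phi=S\Phi_0$, where $S$ is a random sign matrix with $M$ rows. Then $M<N$ and $\log N=O(\log M)$, and the exponent of the construction time is independent of $h$.

\textbf{Step 1:} Suppose that $G$ has an $h$-clique. Then $\ker\Phi$ contains a vector with $Lq$ nonzero entries, and $Lq\leq M^\delta$ for large $n$. So (b) holds.

\textbf{Step 2:} Suppose that $G$ has no $h$-clique. Apply Lemma \ref{rows} to $\Delta^{-1/2}\Phi_0$. With probability at least $0.99$, every $z\in\ker\Phi$ satisfies
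$$\|\Phi_0z\|_2\leq C_0\sqrt{\frac{\Delta\log N}{M}}\,\|z\|_1 .$$
We also have $\|\Phi_0z\|_1\leq\Delta\|z\|_1$. With $\vartheta=2/(s-1)$, H\"older's inequality $\|v\|_p\leq\|v\|_1^{1-\vartheta}\|v\|_2^{\vartheta}$ gives
$$\Delta^{-1/p}\|\Phi_0z\|_p\leq\left(\frac{C_0^2\log N}{M}\right)^{1/(s-1)}\|z\|_1 .$$
Combine this with \eqref{main} and $q^{-1}=M^{-1/(s-1)}$. For $|I|\leq M/\log^2N$ we obtain
$$\|z_I\|_1\leq|I|^{1/(s-1)}\|z\|_p\leq2B\left(\frac{C_0^2}{\log N}\right)^{1/(s-1)}\|z\|_1 .$$
This is at most $\delta\|z\|_1$ for large $n$, so (a) holds.

A polynomial-time algorithm would thus solve $h$-Clique with an exponent independent of $h$, contrary to the hypothesis. For the last assertion, recall that basis pursuit recovers every $k$-sparse vector if and only if $\|z_I\|_1<\frac12\|z\|_1$ for all nonzero $z\in\ker\Phi$ and all $|I|\leq k$ \cite[Theorem 4.5]{FR}. The largest such $k$ is at least $\lfloor M/\log^2N\rfloor$ in case (a), and less than $M^\delta$ in case (b). On our matrices the ratio of these bounds exceeds $M^{1-2\delta}$ for large $n$, and $\delta$ is arbitrary.
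\end{proof}

The factor in Theorem \ref{thm2} has the best possible exponent, since the recoverable sparsity is at most $M$ whenever $M<N$.

\begin{thebibliography}{99}
\small
\bibitem{AE} A. d'Aspremont, L. El Ghaoui, Testing the nullspace property using semidefinite programming, Math. Program. 127 (2011).
\bibitem{BDMS} A. S. Bandeira, E. Dobriban, D. G. Mixon, W. F. Sawin, Certifying the restricted isometry property is hard, IEEE Trans. Inform. Theory 59 (2013).
\bibitem{BGIKS} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, M. J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, arXiv:0804.4666.
\bibitem{B} V. Bhattiprolu, Inapproximability of $\ell_1\to\ell_2$ subspace distortion, arXiv:2611.22531.
\bibitem{BRT} P. J. Bickel, Y. Ritov, A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009).
\bibitem{CM} J. Cahill, D. G. Mixon, Robust width: a characterization of uniformly stable and robust compressed sensing, arXiv:1408.4409.
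\bibitem{CMX} M. Cho, K. V. Mishra, W. Xu, Computable performance guarantees for compressed sensing matrices, EURASIP J. Adv. Signal Process. (2018).
\bibitem{Cygan} M. Cygan et al., Parameterized Algorithms, Springer, 2015.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein, A. S. Bandeira, The average-case time complexity of certifying the restricted isometry property, IEEE Trans. Inform. Theory 67 (2021).
\bibitem{DKRS} I. Dinur, G. Kindler, R. Raz, S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, Combinatorica 23 (2003).
\bibitem{DF} E. Dobriban, J. Fan, Regularity properties for sparse regression, Commun. Math. Stat. 4 (2016).
\bibitem{ESZ} J. S. Ellenberg, J. Solymosi, J. Zahl, New bounds on curve tangencies and orthogonalities, Discrete Anal. (2016).
\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{HS} Y. Hecht, M. Safra, Deterministic hardness of approximation of unique-SVP and GapSVP in $\ell_p$ norms for $p>2$, arXiv:2510.16991.
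\bibitem{JN} A. Juditsky, A. Nemirovski, On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization, Math. Program. 127 (2011).
\bibitem{KT} I. Kalev, A. Ta-Shma, Unbalanced expanders from multiplicity codes, Proc. APPROX/RANDOM, 2022.
\bibitem{KZ} P. Koiran, A. Zouzias, Hidden cliques and the certification of the restricted isometry property, IEEE Trans. Inform. Theory 60 (2014).
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in: Geometric Aspects of Functional Analysis, Springer, 2017.
\bibitem{L} B. Lin, Constant approximating $k$-clique is W[1]-hard, Proc. STOC, 2021.
\bibitem{NW} A. Natarajan, Y. Wu, Computational complexity of certifying restricted isometry property, Proc. APPROX/RANDOM, 2014.
\bibitem{TN} G. Tang, A. Nehorai, Performance analysis of sparse recovery based on constrained minimal singular values, IEEE Trans. Signal Process. 59 (2011).
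\bibitem{TP} A. M. Tillmann, M. E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, IEEE Trans. Inform. Theory 60 (2014).
\bibitem{WBP} T. Wang, Q. Berthet, Y. Plan, Average-case hardness of RIP certification, Proc. NIPS, 2016.
\bibitem{W} J. Weed, Approximately certifying the restricted isometry property is hard, IEEE Trans. Inform. Theory 64 (2018).
\bibitem{Zahl} J. Zahl, Counting higher order tangencies for plane curves, Combin. Probab. Comput. 29 (2020).
\bibitem{Z} H. Zhang, On robust width property for Lasso and Dantzig selector models, arXiv preprint, January 2015.
\end{thebibliography}

\end{document}
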